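\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}

\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\Stoch}{\mathbf{FinStoch}}
\newcommand{\Chan}{\mathbf{Chan}}
\newcommand{\Kar}{\mathsf{Kar}}
\newcommand{\Optic}{\mathsf{Optic}}
\newcommand{\DOptic}{\mathsf{DOptic}}
\newcommand{\Proc}{\mathsf{Proc}}
\newcommand{\Comb}{\mathsf{Comb}}
\newcommand{\Tow}{\mathsf{Tow}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathbb C}

\title{Dependent Optics and Finite-Dimensional Quantum Combs: Classification of Retracts via Idempotent Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dependent Optics and Retracts of Combs}
\institute{}

\begin{document}
\maketitle

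\begin{abstract}
When a reverse-mode program branches, the type of its backward pass depends on
the result of its forward pass. For pure programs, Lucatelli Nunes, Simm, and
V\'ak\'ar identified this dependence with the splitting of idempotents on simple
types. Passes with effects are modelled by optics, for which several notions of
dependent type have been proposed. We ask which notion idempotent splitting
produces.

For distributive actions with common retract hosts, simple and indexed optics
have the same Karoubi envelope. If moreover the forward pass is finitely
probabilistic and backward idempotents split, the envelope consists exactly of
the indexed optics. For quantum channels it is strictly larger. Our main theorem
identifies the additional types for protocols with any finite number of rounds.
For every finite sequence $w$ of inputs and outputs,
$$
\Kar(\Comb_w)\simeq\Tow_w,
$$
where $\Comb_w$ is the category of finite-dimensional quantum comb types and
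deterministic supermaps, and the objects of $\Tow_w$ are given by arbitrary
chains of finite-dimensional $C^*$-algebras. The commutative case gives finite
game trees.

The proof provides a finite test for being a retract of a comb type and, for
each $w$, a Bratteli diagram as a complete invariant. Consequently, in finite
dimension, the channels fixed by a superchannel are described by one inclusion
of algebras, and every family of combs has a principal type that is again such a
chain. These results extend the Choi--Effros and Koashi--Imoto structure
theorems from states to interactive processes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reverse-mode automatic differentiation (AD) divides a program into a forward
pass and a backward pass that communicate through stored data. With variants,
the space in which the backward pass works depends on the branch taken by the
forward pass, and the denotational account of AD given by CHAD becomes
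dependently typed~\cite{CHAD,ExpressiveCHAD}. Lucatelli Nunes, Simm, and
V\'ak\'ar~\cite{LSV} showed that simple types already contain this dependence.
They proved that
\begin{equation}\label{eq:source}
\Kar\bigl(\mathsf{Copow}_\kappa(\mathcal C)\bigr)\simeq\mathsf{Fam}_\kappa(\mathcal C)
\end{equation}
exactly when idempotents split in $\mathcal C$ and every $\kappa$-small family of
objects consists of retracts of one common host. For
$\mathcal C=\Vect^{\mathrm{op}}$, the dependent types of reverse AD are therefore
precisely the retracts of the simple ones.

In~\eqref{eq:source} the forward pass is a function. If it can fail, sample, or
act on a quantum system, the stored data can no longer be recovered from the
input, and the two passes form an \emph{optic}~\cite{Riley,Clarke}. Finding the
dependent version of optics is a well-known problem in the categorical study of
learning and games. The proposals include indexed and fibre optics~\cite{Fibre},
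optics over a bicategory~\cite{Vertechi}, and Markov fibrations~\cite{Rischel};
see also~\cite[Section~4.5.1]{Gavranovic}. Each begins by deciding what a
backward type may depend on.

The equivalence~\eqref{eq:source} suggests that this can be computed instead:
split the idempotents of the simply typed category and see which objects appear.
It then poses two separate questions. Is every family of backward types a
retract of a simple type? Is every retract of a simple type such a family? We
find that common hosts settle the first question for all distributive actions.
The answer to the second depends on the effect. It is positive for finite
probability and negative for quantum channels, where a backward type can depend
on a forward value that has never been measured.

Most of the paper determines the missing objects. We do so for \emph{combs},
the protocols with any finite number of rounds~\cite{GW,CDP09}; optics are the
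maps between combs with one exchange. A comb type is built on a chain of tensor
products
$$
\CC\subseteq M_{d_1}\subseteq M_{d_1}\otimes M_{d_2}\subseteq\cdots,
$$
in which each step is marked as an input or an output. The same definition makes
sense for any chain
$$
\CC=B_0\subseteq B_1\subseteq\cdots\subseteq B_n
$$
of finite-dimensional $C^*$-algebras, and we call the resulting type a
\emph{tower}. We prove that, up to isomorphism, the retracts of comb types are
exactly the towers with the same marks. The difficulty is that a supermap is
only required to send combs to combs, and it need not preserve any of the
intermediate algebras. The chain has to be reconstructed from the retract.

\paragraph{Contributions.}
\begin{enumerate}
\item For distributive actions with common retract hosts, we prove that simple
and indexed optics have equivalent Karoubi envelopes, and that indexed optics
are the free coproduct completion conserving forward sums
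(Theorem~\ref{thm:density}). For a finitely probabilistic forward pass we obtain
an exact analogue of~\eqref{eq:source} (Theorem~\ref{thm:stoch}).
\item We classify the retracts of finite-dimensional quantum and classical comb
types of every length, with an intrinsic test (Theorem~\ref{thm:main}) and a
complete invariant (Theorem~\ref{thm:normal}). This is the main result.
\item We deduce that the nontrivial objects of the envelope of
finite-dimensional quantum optics are all inclusions of algebras
(Theorem~\ref{thm:quantum}), and that families of combs have principal tower
types (Theorem~\ref{thm:principal}).
\end{enumerate}

Section~\ref{sec:obstruction} exhibits an idempotent that no family splits,
Section~\ref{sec:optics} treats the completion of optics,
Section~\ref{sec:combs} proves the classification, and
Section~\ref{sec:consequences} draws its consequences. Two short appendices
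treat commutative hosts and the residual form of the new arrows.

\section{Effectful backward passes and the splitting obstruction}
\label{sec:obstruction}

We first fix the simple and the dependent category to be compared. We then show
that the hypotheses of~\eqref{eq:source} no longer suffice in the presence of
effects.

\subsection{Simple and indexed optics}

Let $\kappa$ be a regular infinite cardinal. Let a monoidal category
$\mathcal M$, with unit $\mathbb I$, act on categories $\mathcal C$ and
$\mathcal D$. We assume that the actions are \emph{distributive}: all three
categories have $\kappa$-small coproducts, and the tensor and both actions
preserve them in each variable. Backward types range over a nonempty full
subcategory $\mathcal D_0\subseteq\mathcal D$ that is closed under retracts and
nonempty $\kappa$-small coproducts. This lets us exclude the empty system.
Coends are taken in a sufficiently large universe.

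\begin{definition}[Indexed optics~\cite{Fibre}]
The objects of $\DOptic$ are the $\kappa$-small families $(A_i,V_i)_{i\in I}$
with $A_i\in\mathcal C$ and $V_i\in\mathcal D_0$. The set of arrows to
$(B_j,W_j)_{j\in J}$ is
$$
\prod_{i\in I}\int^{(M_j)\in\mathcal M^J}
\mathcal C\Bigl(A_i,\coprod_jM_j\bullet B_j\Bigr)\times
\prod_j\mathcal D(M_j\bullet W_j,V_i).
$$
The $M_j$ are the \emph{residuals}, and the two factors are the \emph{forward}
and \emph{backward} maps. Composition multiplies the matrices of residuals.
The full subcategory on one-element families is $\Optic$.
\end{definition}

The coend identifies two representatives when a map of residuals is moved from
one pass to the other; we call this \emph{sliding}. Coproducts in $\DOptic$ are
concatenations of families. We use three instances.

\begin{enumerate}
\item \emph{Reverse AD with a monad.} Take $\kappa$ inaccessible and all sets
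and vector spaces $\kappa$-small. Let $\Set$ act on the Kleisli category of a
monad $T$ by products and on $\Vect$ by copowers. By the Yoneda lemma, an optic
$(A,V)\to(B,W)$ is a function $A\to T(B\times\Vect(W,V))$, which returns a value
and a backpropagator. For the identity monad, $\Optic$ and $\DOptic$ are
equivalent to the simple and the dependent reverse models of~\cite{LSV}.
\item \emph{Finite probability.} Take $\kappa=\omega$ and
$\mathcal M=\mathcal C=\Stoch$, the category of finite sets and stochastic
matrices. It acts on itself, and on $\Vect$ by $M\bullet V=\mathbb R^M\otimes V$.
\item \emph{Quantum channels.} Take $\kappa=\omega$, and let the category $\Chan$
of finite-dimensional $C^*$-algebras and channels act on itself by $\otimes$. A
channel is a completely positive (CP) trace-preserving map, where $\Tr$ has
value $1$ on minimal projections. Coproducts are direct sums, and
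$\mathcal D_0$ consists of the nonzero algebras.
\end{enumerate}

We write $\Kar$ for the Karoubi envelope and call a category \emph{Cauchy
complete} if its idempotents split. A full subcategory
$\mathcal A\subseteq\mathcal B$ is \emph{Cauchy dense} if each object of
$\mathcal B$ is a retract of an object of $\mathcal A$. In that case
$\Kar(\mathcal A)\simeq\Kar(\mathcal B)$, and restricting functors from
$\mathcal B$ to $\mathcal A$ is fully faithful~\cite{BD}. Following~\cite{LSV},
an object is a \emph{common retract host} of a family if every member of the
family is a retract of it.

\subsection{An idempotent that no family splits}

Every nonzero algebra is a retract in $\Chan$ of a matrix algebra, by the
block-diagonal embedding and the pinching map. A zero residual admits no forward
map from a nonzero algebra. Optics between matrix algebras can therefore be
computed with matrix residuals, where they have the following known description.

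\begin{theorem}[{\cite[Theorem~1]{CDP08}, \cite[Theorem~2.11]{HW}}]
\label{thm:known}
Let $A,V,B,W$ be matrix algebras. Sending $(f,g)$ to
$\Lambda\mapsto g(1\otimes\Lambda)f$ is a bijection from the optics
$(A,V)\to(B,W)$ to the superchannels, that is, the CP maps on Choi operators
that send channels $B\to W$ to channels $A\to V$.
\end{theorem}

The nonzero algebras satisfy both hypotheses of~\eqref{eq:source}. Direct sums
are common hosts, and idempotent channels split by the Choi--Effros theorem,
recalled in Section~\ref{sec:types}. Nevertheless the conclusion fails.

\begin{proposition}[Splitting obstruction]
\label{prop:obstruction}
For quantum channels, $\DOptic$ is not Cauchy complete.
\end{proposition}

\begin{proof}
Consider the endomorphism of $(M_2,M_2)$ with residual $M_2$, forward isometry
$|i\rangle\mapsto|i\rangle|i\rangle$, and backward Kraus operators
$K_t=\sum_i|i\rangle\langle i|\otimes\langle i\oplus t|$ for $t\in\{0,1\}$.
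It sends a linear map $\Lambda$ to the map
$$
|i\rangle\langle j|\longmapsto c_{ij}|i\rangle\langle j|,
\qquad
c_{ij}=\sum_t\langle i\oplus t|\,\Lambda(|i\rangle\langle j|)\,|j\oplus t\rangle.
$$
It fixes all maps of this form, so it is idempotent by Theorem~\ref{thm:known}.
The channels that it fixes are given by $c_{00}=c_{11}=1$ and
$c_{01}=\overline{c_{10}}$ with $|c_{01}|\le1$. They form a disc.

Suppose that the idempotent splits through $(A_i,V_i)_i$. The arrows from this
family to $(\CC,\CC)$ form the convex set $\prod_i\Chan(A_i,V_i)$, and
precomposition is affine, so this set is a disc. It is also a product of sets
$\Chan(M_n,V)$, which have dimension $n^2(\dim V-1)$. A factor of dimension one
or two has $n=1$ and $V=\CC^2$ or $\CC^3$. The product is therefore a square or
a triangle, a contradiction.\qed
\end{proof}

This idempotent enforces the constraint that a qubit returns with the basis
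value it had when it left, and it does so without measuring that value. The
constraint is a dependency, but it has no classical index.

\section{Coproducts and Cauchy completion of optics}
\label{sec:optics}

The obstruction affects only one half of~\eqref{eq:source}. We show that the
other half holds for all distributive actions with hosts, and that both hold
for finite probability.

\subsection{Cauchy density and the coproduct completion}

\begin{lemma}[Forward sums]
\label{lem:sums}
For a $\kappa$-small family $(B_j)_{j\in J}$ in $\mathcal C$ and
$W\in\mathcal D_0$, the injections exhibit $(\coprod_jB_j,W)$ as the coproduct
of the objects $(B_j,W)$ in $\DOptic$.
\end{lemma}

\begin{proof}
Let $\alpha:(B_j,W)_j\to(\coprod_jB_j,W)$ have, at $j$, residual $\mathbb I$,
the $j$-th injection forwards, and the identity backwards. Let $\beta$ go in the
other direction, with all residuals $\mathbb I$ and identities in both passes.
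At $j$, the composite $\beta\alpha$ has residuals $(\mathbb I)_{k\in J}$, and
its forward map factors through the row that is $\mathbb I$ at $j$ and $0$
elsewhere. Sliding the inclusion of this row gives the identity. The composite
$\alpha\beta$ has residual $\coprod_j\mathbb I$ and backward map
$\nabla\bullet W$, where $\nabla$ is the codiagonal. Sliding $\nabla$ gives the
identity. Thus $\alpha$ is an isomorphism.\qed
\end{proof}

\begin{theorem}[Completion of optics]
\label{thm:density}
Suppose that the actions are distributive and that every $\kappa$-small family
in $\mathcal D_0$ has a common retract host in $\mathcal D_0$.
\begin{enumerate}
\item The inclusion $\Optic\subseteq\DOptic$ is Cauchy dense. Hence
$\Kar(\Optic)\simeq\Kar(\DOptic)$, and the inclusion extends to an equivalence
$\Kar(\Optic)\simeq\DOptic$ if and only if $\DOptic$ is Cauchy complete.
\item Let $\mathcal E$ have $\kappa$-small coproducts. Restriction is an
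equivalence from the functors $\DOptic\to\mathcal E$ that preserve these
coproducts to the functors $F:\Optic\to\mathcal E$ for which every
$F(-,V):\mathcal C\to\mathcal E$ preserves them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be a host of $(V_i)_i$. Using the retractions in the backward pass and
identities in the forward pass makes $(A_i,V_i)_i$ a retract of $(A_i,P)_i$.
The latter is isomorphic to $(\coprod_iA_i,P)$ by Lemma~\ref{lem:sums}. This
proves (1).

In (2), restriction has the stated codomain by Lemma~\ref{lem:sums}, and it is
fully faithful by (1). Given $F$, use (1) to extend it to
$G:\DOptic\to\Kar(\mathcal E)$. The cocone of injections into $(A_i,V_i)_i$ is a
retract of the cocone of injections into $(A_i,P)_i$. The functor $G$ sends the
latter to a coproduct, because $F(-,P)$ and $\mathcal E\to\Kar(\mathcal E)$
preserve coproducts. A retract of a coproduct cocone is a coproduct cocone, so
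$G((A_i,V_i)_i)\cong\coprod_iF(A_i,V_i)$. Hence $G$ takes values in $\mathcal E$
up to isomorphism and preserves concatenation.\qed
\end{proof}

Direct sums are hosts in $\Vect$. Part (1) therefore shows that, for every monad
on $\Set$, a dependently typed effectful backpropagator can be represented by a
simply typed one between projectors. Part (2) gives, under the host hypothesis,
the description of dependent optics as a coproduct completion that is proposed
in~\cite{Fibre} and asked for in~\cite[Section~4.5.1]{Gavranovic}.

\subsection{The criterion for finite probability}

Let $\mathcal M=\mathcal C=\Stoch$ and $\kappa=\omega$, with $\mathcal D$
arbitrary. For a distribution $\lambda$ on a finite set $S$ and maps
$g_b:W\to V$ in $\mathcal D$, write $\sum_b\lambda_bg_b$ for
$$
W\xrightarrow{\lambda\bullet W}S\bullet W\cong\coprod_{b\in S}W
\xrightarrow{[g_b]}V.
$$
By Lemma~\ref{lem:sums}, each object is isomorphic to one whose forward types
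are singletons, which we write $(V_a)_{a\in A}$.

An arrow $(V_a)_{a\in A}\to(W_b)_{b\in B}$ is then a stochastic matrix $f(b|a)$
together with maps $g_{ab}:W_b\to V_a$ for the pairs with $f(b|a)>0$. Indeed, a
representative at $a$ has a distribution on $\coprod_bM_b$ and backward maps
$k_b$. Let $f(b|a)$ be the mass of $M_b$, let $\mu_b$ be the conditional
distribution, and put $g_{ab}=k_b(\mu_b\bullet W_b)$. These data are invariant
under sliding. They also determine the arrow, by sliding $\mu_b$, or the map
$0\to M_b$ when the mass vanishes. The composite of $(f,g)$ followed by
$(f',g')$ has forward matrix $f'f$ and backward maps
\begin{equation}\label{eq:bayes}
g''_{ac}=\sum_b\frac{f(b|a)f'(c|b)}{(f'f)(c|a)}\;g_{ab}\,g'_{bc},
\end{equation}
where the sum is over the terms of positive weight.

\begin{theorem}[Stochastic completion criterion]
\label{thm:stoch}
For a distributive action of $\Stoch$ on $\mathcal D$, the following are
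equivalent.
\begin{enumerate}
\item The inclusion extends to an equivalence $\Kar(\Optic)\simeq\DOptic$.
\item The category $\mathcal D_0$ is Cauchy complete, and each finite family in
it has a common retract host.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2). By Theorem~\ref{thm:density}, it suffices to split an idempotent
$E=(e,g)$ on $(V_a)_{a\in A}$. An idempotent stochastic matrix has the form
$$
e(b|a)=\sum_t\alpha(t|a)\pi_t(b),
$$
where the distributions $\pi_t$ have disjoint supports $S_t$, the matrix
$\alpha$ is stochastic, and $\alpha(t|a)=1$ for $a\in S_t$~\cite{Blackwell}.
Put $P_t=\coprod_{b\in S_t}V_b$. Let $u:(V_a)_a\to(P_t)_t$ have forward matrix
$\alpha$ and backward maps $[g_{ab}]_{b\in S_t}$. Let $v:(P_t)_t\to(V_a)_a$ have
forward matrix $\pi$ and the injections as backward maps. The supports are
disjoint, so the sum~\eqref{eq:bayes} for $vu$ has one term, and $vu=E$.

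The arrow $k=uv$ has the identity as its forward matrix, so it is a family of
endomorphisms in $\mathcal D_0$. Moreover $k^3=uE^2v=uEv=k^2$. Thus $k^2$ is
idempotent and splits componentwise, say $k^2=mq$ with $qm=1$. Then
$$
(vm)(qu)=E^3=E,
\qquad
(qu)(vm)=qkm=qk^3m=qk^2m=1.
$$

Assume (1). An idempotent of $\mathcal D_0$ gives an idempotent on a singleton
family, which splits through some $(V_a)_{a\in A}$. The identity matrix on $A$
then factors through a point in both directions, so $A$ is a singleton and the
idempotent splits in $\mathcal D_0$. Finally, a nonempty family $(V_a)_a$ is a
retract of a constant family $(P)_{b\in B}$. By~\eqref{eq:bayes}, each $1_{V_a}$
is a mixture of maps that factor through $P$, indexed by a nonempty
$S\subseteq B$. It therefore factors through $\coprod_SP$, which is a retract of
$\coprod_BP$. So $\coprod_BP$ is a common host.\qed
\end{proof}

The conditions hold for vector spaces and for nonempty finite sets with
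stochastic maps. They also hold for nonzero algebras, with $M$ acting as
$\CC^M\otimes-$. A quantum backward pass alone thus creates no new types.

\section{Retracts of combs}
\label{sec:combs}

We now allow both passes to be quantum and the interaction to have any finite
length. The argument removes one step of a protocol at a time. A duality
exchanges inputs with outputs, so only input steps require a construction.

\subsection{Process types and towers}
\label{sec:types}

From now on, an \emph{algebra} is a nonzero finite-dimensional $C^*$-algebra,
and embeddings are unital. We write $x\succ0$ if $x$ is positive and invertible,
$\langle x,y\rangle=\Tr(xy)$, and $h^\dagger$ for the adjoint of $h$ with respect
to this pairing. Each algebra carries its own trace $\Tr$. For positive $g$, put
$\gamma_g(x)=g^{1/2}xg^{1/2}$. We abbreviate ``unital CP'' to UCP and use the
following standard facts; see~\cite{Paulsen}.
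\begin{itemize}
\item There is a conditional expectation onto every unital subalgebra.
\item A UCP map $r$ satisfies $r(x)^*r(x)\le r(x^*x)$. The elements $x$ for which
equality holds at both $x$ and $x^*$ form a subalgebra, the \emph{multiplicative
domain}. For such $x$ and all $y$, one has $r(xy)=r(x)r(y)$ and
$r(yx)=r(y)r(x)$~\cite{Choi}.
\item The range of a UCP idempotent $e$ is a $C^*$-algebra under the product
$e(xy)$, and the inclusion and the corestriction are UCP~\cite{CE}.
\end{itemize}

The next definition is a variant of the causal types of~\cite{KU,SK}. For a set
$L$ of self-adjoint elements, let $L^\perp$ consist of the self-adjoint $y$ with
$\langle x,y\rangle=1$ for all $x\in L$.

\begin{definition}
A \emph{process type} is a pair $X=(B,L)$ of an algebra and a real affine
subspace of its self-adjoint part, such that $L$ and $L^\perp$ each contain an
element $\succ0$. Its \emph{strategies} are the positive elements of $L$, and
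its \emph{dimension} is $\dim B$. An arrow $(B,L)\to(B',L')$ of the category
$\Proc$ is a CP map $h$ with $h(L)\subseteq L'$.
\end{definition}

The strategies form a compact convex set whose affine hull is $L$. Arrows are
therefore the CP maps that preserve strategies, usually called deterministic
supermaps. Since $0\notin L$, we have $L^{\perp\perp}=L$. Hence
$X^\perp=(B,L^\perp)$ and $h\mapsto h^\dagger$ define a self-duality of $\Proc$.
The unit type is $\mathbf1=(\CC,\{1\})$.

Let $Y=(A,K)$ be a process type and $j:A\to B$ an embedding. The \emph{input
extension} and the \emph{output extension} of $Y$ along $j$ are, respectively,
$$
\bigl(B,\,j(K)\bigr)
\qquad\text{and}\qquad
\bigl(B,\,\{x=x^*\mid j^\dagger(x)\in K\}\bigr).
$$
The output extension of $Y$ is the dual of the input extension of $Y^\perp$.
Both are process types. Indeed, $j$ preserves $\succ0$; and $j^\dagger$ is an
$A$-bimodule map, so $z=j^\dagger(1)\succ0$ is central and every $y\succ0$ in
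$A$ equals $j^\dagger(j(z^{-1}y))$.

\begin{definition}
Let $w\in\{\inp,\out\}^n$. A \emph{tower of signature $w$} is a chain
$\CC=B_0\subseteq\dots\subseteq B_n$. It determines types $X_0=\mathbf1$ and
$X_k=(B_k,L_k)$, the extension of $X_{k-1}$ of kind $w_k$. We identify the tower
with $X_n$. It is a \emph{comb type} if each step has the form
$B_k=B_{k-1}\otimes M_{d_k}$ with $x\mapsto x\otimes1$, and a \emph{classical
comb type} if each step has the form $B_k=B_{k-1}\otimes\CC^{d_k}$. The full
subcategories of $\Proc$ on the comb types and on the towers of signature $w$
are $\Comb_w$ and $\Tow_w$.
\end{definition}

For a comb type, an input step replaces $L$ by $L\otimes1$, and an output step
requires the partial trace to lie in $L$. These are the usual normalization
conditions for combs~\cite{GW,CDP09}. In particular, $(\out)$ gives density
matrices and $(\inp,\out)$ gives Choi operators of channels. A commutative tower
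is a finite tree with all leaves at depth $n$. A strategy copies the weight of a
node to its children at input levels and divides it among them at output levels.
This is the sequence form of a strategy with perfect recall~\cite{vS}.

\subsection{Retractions and isomorphisms}

\begin{lemma}[Unital form of a retraction]
\label{lem:unital}
Let $s:A\to B$ and $r:B\to A$ be CP maps with $rs=1$. Put $\sigma=s(1)$, and let
$p$ be its support projection. Then
$$
s'=\gamma_\sigma^{-1}s:A\to pBp,
\qquad
r'=r\gamma_\sigma:pBp\to A
$$
are UCP, $r's'=1$, and $r'$ is a $*$-homomorphism on the algebra generated by
$s'(A)$. In particular, a CP bijection $\theta$ with CP inverse has the form
$\gamma_g\varphi$, where $g=\theta(1)\succ0$ and $\varphi$ is a $*$-isomorphism.
\end{lemma}

\begin{proof}
Positive elements of $A$ are bounded by multiples of $1$, so
$s(A)\subseteq pBp$. On this corner $\gamma_\sigma$ is invertible. The first two
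claims follow, using $r(\sigma)=1$. For $a\in A$,
$$
a^*a=r'(s'a)^*r'(s'a)\le r'\bigl((s'a)^*(s'a)\bigr)\le r's'(a^*a)=a^*a.
$$
So $s'(A)$ lies in the multiplicative domain of $r'$. If $s$ is onto, then $p=1$
and $r'$ is a $*$-isomorphism with inverse $s'$.\qed
\end{proof}

It also follows that a retract of a commutative type is commutative.

\begin{proposition}
\label{prop:cauchy}
The category $\Proc$ is Cauchy complete.
\end{proposition}

\begin{proof}
Let $e$ be an idempotent on $(B,L)$. Choose $\ell\succ0$ in $L$, put
$\sigma=e(\ell)\in L$, and let $p$ be the support of $\sigma$. Positive elements
are bounded by multiples of $\ell$, so $e(B)\subseteq pBp$. Since
$e(\sigma)=\sigma$, the map $\gamma_\sigma^{-1}e\gamma_\sigma$ is a UCP
idempotent on $pBp$. Split it as $s'r'$ through its Choi--Effros algebra $C$,
and put $s=\gamma_\sigma s'$ and $r=r'\gamma_\sigma^{-1}e$. Then $rs=1$ and
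$sr=e$.

Let $N=r(L)$. It contains $r(\sigma)=1$, and $s(N)\subseteq L$. If $y\succ0$
lies in $L^\perp$, then $s^\dagger(y)\in N^\perp$, and $s^\dagger(y)\succ0$
because $s$ is positive and injective. Thus $(C,N)$ is a process type that
splits $e$.\qed
\end{proof}

\begin{lemma}[Transport of extensions]
\label{lem:transport}
If $Y'\cong Y$, then each input or output extension of $Y$ is isomorphic to an
extension of $Y'$ of the same kind.
\end{lemma}

\begin{proof}
Write the isomorphism $(A',K')\to(A,K)$ as $\gamma_g\varphi$, and let $j:A\to B$
be an embedding. Then $\gamma_{j(g)}$ is an isomorphism
$(B,j\varphi(K'))\to(B,j(K))$. The output case is dual.\qed
\end{proof}

\subsection{Removing the last step}

Let $Z=(C,N)$ be a process type, and choose $\ell\succ0$ in $N$. Put
$N_1=\gamma_\ell^{-1}(N)$, so that $1\in N_1$ and $Z\cong(C,N_1)$. Define the
\emph{contractions}
$$
\partial_\inp Z=\bigl(C^*(N_1),N_1\bigr),
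\qquad
\partial_\out Z=\bigl(\partial_\inp(Z^\perp)\bigr)^\perp,
$$
where $C^*(N_1)\subseteq C$ is the subalgebra generated by $N_1$. The first is a
process type, because the adjoint of the embedding $C^*(N_1)\subseteq C$
preserves $\succ0$. By construction, $Z$ is isomorphic to an extension of
$\partial_\epsilon Z$ of kind $\epsilon$, for both $\epsilon\in\{\inp,\out\}$.

The next proposition is the central step. It makes no assumption that the
retraction respects the extension.

\begin{proposition}[Contraction of a retract]
\label{prop:key}
Let $X$ be an extension of $Y$ of kind $\epsilon$, and let $Z$ be a retract of
$X$. Then $\partial_\epsilon Z$ is a retract of $Y$, for every choice of $\ell$.
\end{proposition}

\begin{proof}
By duality, assume that $\epsilon=\inp$. Write $Y=(A,L)$ and $X=(B,L)$ with
$A\subseteq B$. After applying $\gamma_\ell^{-1}$, we may write $Z=(C,N)$ with
$1\in N$ and $\partial_\inp Z=(C_0,N)$, where $C_0=C^*(N)$. Let $s:Z\to X$ and
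$r:X\to Z$ satisfy $rs=1$, and take $\sigma,p,s',r'$ from
Lemma~\ref{lem:unital}.

Since $1\in N$, we have $\sigma\in L\subseteq A$. Hence $p\in A$ and
$s'(N)\subseteq pAp$. Let $A_1\subseteq pAp$ be the algebra generated by
$s'(N)$; its unit is $s'(1)=p$. By Lemma~\ref{lem:unital}, $r'$ restricts to a
$*$-homomorphism from $A_1$ onto $C_0$. Its kernel is $(p-z)A_1$ for a central
projection $z$ of $A_1$. Let $\iota:C_0\to zA_1$ be the inverse of its
restriction to $zA_1$.

Choose conditional expectations $F:pBp\to A_1$ and $G:C\to C_0$, and define
$$
\begin{aligned}
s_0&:C_0\to A,& s_0(c)&=\gamma_\sigma\bigl(\iota(c)+(p-z)F(s'c)\bigr),\\
r_0&:A\to C_0,& r_0(a)&=G(r(a)).
\end{aligned}
$$
Both maps are CP, since $p-z$ is central in $A_1$. The map $r'$ annihilates
$(p-z)A_1$, so
$$
r_0s_0(c)=Gr'\bigl(\iota(c)+(p-z)F(s'c)\bigr)=G(c)=c.
$$
For $c\in N$, we have $s'c\in A_1$, and hence $F(s'c)=s'c$ and
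$\iota(c)=z\,s'c$. Thus $s_0(c)=\gamma_\sigma(s'c)=s(c)\in L$. Finally,
$r_0(L)\subseteq G(N)=N$. So $s_0$ and $r_0$ are arrows that exhibit $(C_0,N)$
as a retract of $Y$.\qed
\end{proof}

If $Z\cong Z'$, the proposition makes any two choices of $\partial_\epsilon Z$
and $\partial_\epsilon Z'$ retracts of each other. They have equal dimension, so
the retractions are isomorphisms. Thus $\partial_\epsilon$ is well defined on
isomorphism classes.

\subsection{Simple hosts for arbitrary extensions}

For the converse, we extend a given host by one tensor factor.

\begin{proposition}[Simple hosts]
\label{prop:host}
Let $Y$ be a retract of $Y'=(M_m,N)$, and let $X$ be an extension of $Y$ of kind
$\epsilon$. For some $d$, the type $X$ is a retract of the extension of $Y'$ of
kind $\epsilon$ along $M_m\to M_m\otimes M_d$.
\end{proposition}

\begin{proof}
By duality, assume that $\epsilon=\inp$. Write $Y=(A,K)$ and $X=(B,K)$ with
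$A\subseteq B\subseteq\operatorname{End}(H)$, where $H$ is finite-dimensional.
Let $s:A\to M_m$ and $r:M_m\to A$ be the given maps, and take $\sigma,p,s',r'$
from Lemma~\ref{lem:unital}. It suffices to construct CP maps
$\tilde s:B\to M_m\otimes M_d$ and $\tilde r:M_m\otimes M_d\to B$ with
\begin{equation}\label{eq:host}
\tilde r\tilde s=1,
\qquad
\tilde s(a)=s(a)\otimes1\ \ (a\in A),
\qquad
\tilde r(y\otimes1)=r(y)\ \ (y\in M_m),
\end{equation}
since these maps carry $K$ into $N\otimes1$ and $N\otimes1$ into $K$.

Choose a Stinespring form $r(y)=T^*(y\otimes1)T$ with
$T:H\to\CC^m\otimes\CC^d$, and put $U=(\sigma^{1/2}\otimes1)T$. Then
$U^*U=r(\sigma)=1$, and $r'(y)=U^*(y\otimes1)U$ on $pM_mp$. For $a\in A$, the
operator $D=(s'a\otimes1)U-Ua$ satisfies
$$
D^*D=r'\bigl((s'a)^*(s'a)\bigr)-a^*a=0.
$$
Therefore $UU^*$ commutes with $s'(A)\otimes1$, and
$UaU^*=(s'a\otimes1)UU^*$. Let $q$ be the projection $p\otimes1-UU^*$. Choose
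conditional expectations $F:B\to A$ and $G:\operatorname{End}(H)\to B$, and put
$$
\tilde s(b)=\gamma_{\sigma\otimes1}\bigl(UbU^*+q\,(s'(Fb)\otimes1)\,q\bigr),
\qquad
\tilde r(y)=G(T^*yT).
$$
For $b=a\in A$, the two summands add up to $s'a\otimes1$, which gives the second
equation of~\eqref{eq:host}. The third is immediate. Since $qU=0$, we also have
$\tilde r\tilde s(b)=G(U^*UbU^*U)=b$.\qed
\end{proof}

\subsection{The classification}

\begin{theorem}[Retracts of combs]
\label{thm:main}
Let $w\in\{\inp,\out\}^n$. For a process type $Z$, the following are equivalent.
\begin{enumerate}
\item $Z$ is a retract of a comb type of signature $w$.
\item $Z$ is isomorphic to a tower of signature $w$.
\item The type $\partial_{w_1}\partial_{w_2}\cdots\partial_{w_n}Z$ has dimension
one.
\end{enumerate}
Consequently, the inclusion extends to an equivalence
$$
\Kar(\Comb_w)\simeq\Tow_w.
$$
The same statements hold for commutative process types, classical comb types,
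and commutative towers.
\end{theorem}

\begin{proof}
Let $Z$ be a retract of any tower $X_n$ of signature $w$. By
Proposition~\ref{prop:key}, $\partial_{w_n}Z$ is a retract of $X_{n-1}$. After
$n$ such steps we reach a retract of $\mathbf1$, which has dimension one. In
particular, (1) implies (3).

Assume (3), and put $Z_n=Z$ and $Z_{k-1}=\partial_{w_k}Z_k$. The type $Z_0$ is
$(\CC,\{\lambda\})$ for some $\lambda>0$, so $Z_0\cong\mathbf1$. Each $Z_k$ is
isomorphic to an extension of $Z_{k-1}$ of kind $w_k$. Induction and
Lemma~\ref{lem:transport} give (2).

That (2) implies (1) follows by induction from Proposition~\ref{prop:host},
starting with $\mathbf1$ as its own host.

Retracts of towers of signature $w$ are thus isomorphic to towers of signature
$w$. By Proposition~\ref{prop:cauchy}, $\Tow_w$ is Cauchy complete, and
$\Comb_w$ is Cauchy dense in it. This gives the equivalence. Retracts and
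contractions preserve commutativity, so the commutative case differs only in
Proposition~\ref{prop:host}. Appendix~\ref{app:commutative} gives its
replacement.\qed
\end{proof}

Condition (3) is a test with $n$ steps, each of which computes a generated
subalgebra. The following example shows that it can fail for every signature.

\begin{example}
Let $Z=(\CC^{16},N)$, where $N$ is the affine hull of the non-signalling
conditional distributions $P(a,b|x,y)$ on bits. Both $N$ and $N^\perp$ contain a
constant vector. The deterministic local boxes lie in $N$ and separate the
sixteen coordinates. The space $N^\perp$ contains the indicator of
``$x=x_0$ and $y=\tau(a)$'' for each bit $x_0$ and function $\tau$, as well as
its mirror image, and these also separate the coordinates. Hence
$\partial_\inp Z\cong Z\cong\partial_\out Z$. So $Z$ is not a retract of any
quantum or classical comb type.
\end{example}

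\section{Normal forms and principal types}
\label{sec:consequences}

We next decide when two towers define the same type. This lets us identify the
dependent optics that were missing in Section~\ref{sec:obstruction}, and to
assign a canonical type to a family of protocols.

\subsection{Bratteli diagrams as complete invariants}

Call a type $Y$ \emph{$\epsilon$-reduced} if $\partial_\epsilon Y$ has the same
dimension as $Y$. Call a tower \emph{reduced} if $X_{k-1}$ is $w_k$-reduced for
every $k$. Recall that a chain of algebras is determined up to $*$-isomorphism
by its Bratteli diagram, which records the simple summands at each level and the
multiplicities of the embeddings~\cite{Bratteli}.

\begin{theorem}[Normal form]
\label{thm:normal}
Every tower is isomorphic in $\Proc$ to a reduced tower of the same signature.
Two reduced towers of the same signature are isomorphic in $\Proc$ if and only
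if their Bratteli diagrams are isomorphic.
\end{theorem}

\begin{proof}
The type $\partial_\epsilon Z$ is $\epsilon$-reduced, as the choice $\ell=1$
shows. Hence the tower built from the contractions in the proof of
Theorem~\ref{thm:main} is reduced. A $*$-isomorphism of chains preserves the
traces, so it is an isomorphism of types.

Conversely, let $\theta=\gamma_g\varphi:X_n\to X'_n$ be an isomorphism of
reduced towers. We prove by induction on $n$ that $\varphi(B_k)=B'_k$ for all
$k$. The dual isomorphism $(\theta^\dagger)^{-1}=\gamma_{g^{-1}}\varphi$ has the
same $\varphi$, so we may assume that $w_n=\inp$. Choose $\ell\succ0$ in
$L_n=L_{n-1}$. Since $\gamma_\ell^{-1}(L_n)$ generates $B_{n-1}$, this algebra is
spanned by the products
$$
x_1\ell^{-1}x_2\ell^{-1}\cdots\ell^{-1}x_m
\qquad(x_i\in L_n).
$$
The same holds for $B'_{n-1}$, with $L'_n=\theta(L_n)$ and $\theta(\ell)$. The
identity $\theta(x\ell^{-1}y)=\theta(x)\theta(\ell)^{-1}\theta(y)$ now gives
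$\theta(B_{n-1})=B'_{n-1}$. In particular $g=\theta(1)\in B'_{n-1}$, so
$\varphi(B_{n-1})=B'_{n-1}$. Thus $\theta$ restricts to an isomorphism
$X_{n-1}\to X'_{n-1}$ whose $*$-isomorphism is the restriction of $\varphi$, and
the induction hypothesis applies.\qed
\end{proof}

\subsection{Quantum dependent optics}

Let $\Inc$ be the category whose objects are the inclusions of algebras
$A\subseteq B$. An arrow to $A'\subseteq B'$ is a CP map $B\to B'$ that
restricts to a channel $A\to A'$. A tower of signature $(\out,\inp)$ has
$L_2=\{a=a^*\in A\mid\Tr_A(a)=1\}$, so $\Inc$ is exactly $\Tow_{(\out,\inp)}$.
All these towers are reduced.

\begin{theorem}[The envelope of quantum optics]
\label{thm:quantum}
For finite-dimensional quantum channels, the full subcategory of non-initial
objects of $\Kar(\Optic)$ is equivalent to $\Inc$. The non-initial indexed
optics types correspond exactly to the inclusions $A\subseteq B$ for which the
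centre of $A$ lies in the centre of $B$.
\end{theorem}

\begin{proof}
The objects $(0,V)$ are initial. If $A\ne0$, then $(A,V)$ has no arrow to an
initial object, so none of its retracts is initial; and $(A,V)$ is a retract of
a pair of matrix algebras. The non-initial part of $\Kar(\Optic)$ is therefore
the envelope of the optics between matrix algebras. By Theorem~\ref{thm:known}
and duality, these form a category equivalent to $\Comb_{(\out,\inp)}$, with
$(A,V)$ corresponding to $A\subseteq A\otimes V$. Theorem~\ref{thm:main} gives
the first claim.

For $V\subseteq M_d$ block diagonal, $(M_m,V)$ splits the pinching idempotent on
$(M_m,M_d)$, so it corresponds to $M_m\subseteq M_m\otimes V$. By
Lemma~\ref{lem:sums}, the non-initial objects of $\DOptic$ are the nonempty
finite coproducts of these. Coproducts in $\Inc$ are direct sums. A direct sum
of inclusions $M_m\subseteq M_m\otimes V$ satisfies the condition on centres.
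Conversely, that condition decomposes an inclusion into inclusions
$M_m\subseteq B_i$, and $B_i\cong M_m\otimes V$ for the relative commutant $V$.
By Theorem~\ref{thm:normal}, the condition is invariant under isomorphism in
$\Inc$.\qed
\end{proof}

The condition on centres says that each vertex of the Bratteli diagram has a
single parent. Classically indexed types are therefore trees, and the new types
arise when branches rejoin. The smallest example is the diagonal inclusion
$\CC^2\subseteq M_2$, whose dual has a disc of strategies, as in
Proposition~\ref{prop:obstruction}. Appendix~\ref{app:residual} shows that the
arrows of $\Inc$ still consist of a forward pass, a residual, and a backward
pass.

\subsection{Fixed points and principal types}

The endomorphisms of a process type form a compact convex set. To see that it is
bounded, choose $\ell\in L$ and $\delta>0$ with $\ell\ge\delta1$; then
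$h(1)\le\delta^{-1}h(\ell)$, and $h(\ell)$ is a strategy. The mean ergodic
theorem therefore shows that
$$
\bar h=\lim_{m\to\infty}\frac1m\sum_{k<m}h^k
$$
is an idempotent endomorphism whose range is the fixed space of $h$.

\begin{corollary}[Fixed points of supermaps]
\label{cor:fixed}
Let $h$ be an endomorphism of a comb type of signature $w$. There are a tower of
signature $w$ and a section from it that maps its strategies bijectively onto
the strategies fixed by $h$. Every tower occurs in this way. In particular, the
channels fixed by a finite-dimensional superchannel form, up to affine
isomorphism, the set
$$
\{x\in B\mid x\ge0,\ j^\dagger(x)=1\}
$$
for an embedding of algebras $j:A\to B$.
\end{corollary}

\begin{proof}
Split $\bar h$ and apply Theorem~\ref{thm:main}. The last statement is the case
$w=(\inp,\out)$.\qed
\end{proof}

Let $x=(x_i)_{i\in I}$ be a family of strategies of $X$. Call $(X,x)$ and $(Y,y)$
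\emph{equivalent} if there are arrows in both directions that send each member
of one family to the corresponding member of the other. Call $(X,x)$
\emph{rigid} if the identity is the only endomorphism of $X$ that fixes every
$x_i$.

\begin{theorem}[Principal types]
\label{thm:principal}
Let $x$ be a family of strategies of a comb type $X$ of signature $w$. Then
$(X,x)$ is equivalent to a rigid pair $(X^\circ,x^\circ)$ in which $X^\circ$ is a
tower of signature $w$. This pair is unique up to unique isomorphism, and it is
a retract of every pair equivalent to $(X,x)$. If $X$ is instead a classical
comb type, the same holds with a commutative tower.
\end{theorem}

\begin{proof}
Among the idempotents on $X$ that fix every $x_i$, choose one of least rank.
Split it as $sr$ through $X^\circ$, which we may take to be a tower of signature
$w$ by Theorem~\ref{thm:main}. Put $x^\circ_i=r(x_i)$. The maps $r$ and $s$ give
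the equivalence.

Let $h$ be an endomorphism of $X^\circ$ that fixes $x^\circ$. Then $s\bar hr$ is
an idempotent on $X$ that fixes $x$, and its rank is the dimension of the fixed
space of $h$. Minimality forces $h=1$, so the pair is rigid.

Now let $a:X^\circ\to Y$ and $b:Y\to X^\circ$ witness an equivalence with
$(Y,y)$. Rigidity gives $ba=1$. If $(Y,y)$ is also rigid, then $ab=1$, and any
other arrow $a'$ sending $x^\circ$ to $y$ satisfies $a'=aba'=a$.\qed
\end{proof}

Two families of combs are thus interconvertible by supermaps exactly when their
rigid forms are isomorphic. By Theorem~\ref{thm:normal}, each family in a comb
type of signature $w$ has a canonical Bratteli diagram. For $w=(\out)$, this is
the minimal sufficient algebra of a family of states~\cite{KI,Kuramochi}.

\section{Related work and scope}

Our starting point and the notion of a common retract host come from~\cite{LSV}.
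The proof of Theorem~\ref{thm:density}(1) adapts their argument to optics.
Indexed optics are due to Braithwaite, Capucci, Gavranovi\'c, Hedges, and
Rischel~\cite{Fibre}, and Vertechi gives conditions for coproducts of dependent
optics~\cite{Vertechi}. Rischel develops dependent optics for Markov categories
well beyond the finite case~\cite{Rischel}. We claim no novelty for the
description of finite stochastic optics preceding Theorem~\ref{thm:stoch}.
Reverse AD for finite probability is studied in~\cite{Effectful}. Our results
concern types and their representations, and they propose no new
differentiation algorithm.

For a single output step, Theorem~\ref{thm:main} is the known passage from
matrix algebras to all finite-dimensional $C^*$-algebras by splitting idempotent
channels~\cite{CE,Selinger,HKS,CST}. Combs whose systems are $C^*$-algebras appear
in the work of Jen\v{c}ov\'a~\cite{Jencova}, and Allen and Verdon prove a
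realization theorem for supermaps between channels of such
algebras~\cite{AV}. Those comb types use tensor-product steps, which satisfy the
condition on centres in Theorem~\ref{thm:quantum} and so do not exhaust the
retracts. Constraints that preserve sectors coherently, like the one in
Proposition~\ref{prop:obstruction}, are the subject of routed quantum
circuits~\cite{Routed}. We know of no earlier classification of the retracts of
channel or comb types. The use of minimal idempotents and rigidity in
Theorem~\ref{thm:principal} follows Hamana and Kuramochi~\cite{Hamana,Kuramochi};
the new assertion is that the minimal object is a tower.

The classification is limited to finite dimension, exact idempotents, and types
with a fixed order of inputs and outputs. It does not cover the retracts of
general higher-order types, such as non-signalling channels. The stochastic
criterion is limited to finite sets and finite families.

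\section{Conclusion}

Splitting idempotents gives a notion of dependent optic that involves no prior
choice of index. With finite probability, under the hypotheses of
Theorem~\ref{thm:stoch}, it recovers families of backward types. With
finite-dimensional quantum channels it yields all inclusions of algebras, and
for longer protocols it yields all towers. Each of these types is represented by
a simple type with a projector, and for a given signature it is determined by a
Bratteli diagram.

\appendix

\section{Commutative hosts}
\label{app:commutative}

We prove the commutative version of Proposition~\ref{prop:host}. Let $A=\CC^I$
be embedded in $B=\CC^J$ by a surjection $t:J\to I$. Let $s:\CC^I\to\CC^K$ and
$r:\CC^K\to\CC^I$ be nonnegative matrices with $rs=1$. Put $\sigma=s(1)$, and let
$F:B\to A$ average over the fibres of $t$. Define maps between $B$ and
$\CC^K\otimes\CC^J$ by
$$
\tilde r(y)(j)=\sum_kr_{t(j)k}\,y(k,j),
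\qquad
\tilde s(b)(k,j)=
\begin{cases}
\sigma_k\,b(j),&r_{t(j)k}>0,\\
s(Fb)(k),&r_{t(j)k}=0.
\end{cases}
$$
They are positive, hence CP. Clearly $\tilde r(y\otimes1)=r(y)$, and
$\tilde r\tilde s=1$ because $r(\sigma)=1$. If $r_{ik}>0$, then $rs=1$ and
nonnegativity force $s_{ki'}=0$ for $i'\ne i$, so $s(a)(k)=\sigma_ka(i)$. Hence
$\tilde s(a)=s(a)\otimes1$ for $a\in A$. These are the
equations~\eqref{eq:host}, and the output case follows by duality.

\section{The residual form of the completed arrows}
\label{app:residual}

An \emph{$A$--$A'$ correspondence} is a finite-dimensional right Hilbert
$A'$-module with a unital $*$-action of $A$ on the left. By Paschke's
theorem~\cite{Paschke}, each CP map $A\to A'$ has the form
$a\mapsto\langle\xi,a\xi\rangle$ for a correspondence $E$ spanned by $A\xi A'$,
and $(E,\xi)$ is unique up to unitary isomorphism. Here the brackets denote the
module inner product. The next argument follows the dilation method of
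Eggeling, Schlingemann, and Werner~\cite{ESW}.

\begin{proposition}[Residual form]
Let $A\subseteq B$ and $A'\subseteq B'$ be inclusions of algebras, and let
$f:A\to A'$ be a channel with Paschke dilation $(E,\xi)$. The formula
$$
h(b)=\langle\xi\otimes1,\ g(b)(\xi\otimes1)\rangle
$$
gives a bijection between the arrows $h$ of $\Inc$ that restrict to $f$ and the
UCP maps $g:B\to\operatorname{End}_{B'}(E\otimes_{A'}B')$ that extend the action
of $A$.
\end{proposition}

\begin{proof}
Any such $g$ gives a CP map $h$ that extends $f$. The algebra $A$ lies in the
multiplicative domain of $g$, so
$$
\langle a_1\xi\otimes b'_1,\ g(b)(a_2\xi\otimes b'_2)\rangle
=b_1'^*\,h(a_1^*ba_2)\,b'_2.
$$
The vectors $a\xi\otimes b'$ span $E\otimes_{A'}B'$, so $h$ determines $g$.
Conversely, let $(E_h,\eta)$ be the Paschke dilation of $h$. Since $h$ extends
$f$, the assignment $a\xi\otimes b'\mapsto a\eta b'$ preserves inner products.
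It defines an isometry $U:E\otimes_{A'}B'\to E_h$ that commutes with the actions
of $A$ and $B'$. Then $g(b)=U^*bU$ has the required properties.\qed
\end{proof}

The correspondence $E$ is the residual, and the vector $\xi$ is the forward
pass. The map $g$ is the backward pass in the Heisenberg picture, constrained to
leave the forward record $A$ undisturbed.

\end{document}
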